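\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pto}{\xrightarrow{\,P\,}}
\newcommand{\dto}{\xrightarrow{\,d\,}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{\bf A short proof of the limit theorem for the weighted bootstrap in GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted bootstrap imitates the sampling error of the quasi maximum likelihood estimator (QMLE) in a GARCH model by giving random weights to the terms of the log-likelihood. The main theorem of Varga and Zempl\'eni (2012) says that the resulting estimator is asymptotically normal, with the covariance matrix of the QMLE multiplied by the limiting second moment of the weights. We give a short, self-contained proof under the same assumptions on the process. The conditional variance is a power series in the parameters with nonnegative coefficients, and so Jensen's inequality bounds all the required derivatives at once.

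One assumption on the weights has to be corrected, because the theorem is false as printed, even for bounded exchangeable weights. We replace it by a condition which is necessary and sufficient for the conclusion to hold in all the models considered.

\medskip\noindent
\textbf{Keywords:} asymptotic normality, GARCH model, Jensen's inequality, quasi maximum likelihood, weighted bootstrap
\end{abstract}

\section{Introduction}

We study the limit distribution of a bootstrap estimator for GARCH processes. These describe financial returns whose conditional variance depends linearly on its own past and on the past squared returns.

\begin{defi}
Let $p,q\ge0$, and let $\eta_t$ $(t\in\mathbb Z)$ be i.i.d.\ with mean $0$ and variance $1$. A GARCH$(p,q)$ process is a solution of
\begin{align}
X_t&=\sqrt{h_t}\,\eta_t, \label{g1}\\
h_t&=\omega_0+\sum_{i=1}^q\alpha_{0i}X_{t-i}^2+\sum_{j=1}^p\beta_{0j}h_{t-j}, \label{g2}
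\end{align}
with $\omega_0>0$ and nonnegative coefficients $\alpha_{0i},\beta_{0j}$.
\end{defi}

The parameters are usually estimated by the Gaussian QMLE, which we recall in Section 2. Its asymptotic normality for general orders was proved by \citet{bhk}, and under weaker conditions on the innovations by \citet{fz04}. \citet{sm} approach it through stochastic recurrence equations, and \citet{rz} treat ARCH$(\infty)$ models.

Section 3 is about the weighted bootstrap QMLE and its limit theorem, Theorem 7 of \citet{vz}. Later work on this method includes \citet{muk}, who proved its validity conditionally on the data for a class of M-estimators with exchangeable weights. The proof of Varga and Zempl\'eni adapts pages 156--168 of \citet{fz10}, which is the simplest treatment we know under these assumptions on the process, and it quotes the hard estimates from there. Our proof quotes none of them. It is shorter for three reasons.
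\begin{itemize}
\item The longest part of the known proof (pages 160--165) bounds the moments of the derivatives of the likelihood. It goes through the parameters and the orders of differentiation in turn, using powers of a companion matrix, and it needs a further estimate for the ratio of the true to the fitted variance. We write the normalized variance as an average of monomials in the parameters, and all these bounds follow together from Jensen's inequality.
\item We never differentiate the error caused by the initial values (pages 165--166). The bound on it that is needed for consistency is also enough for the limit distribution.
\item Identifiability and the invertibility of the information matrix come from one identity and one argument.
\end{itemize}
The idea of obtaining high moments of ratios from one small moment of the process is not new. \citet{fz04} do this with the inequality $x/(1+x)\le x^s$. Closer to our argument, \citet{rz} apply H\"older's inequality to the ARCH$(\infty)$ expansion. By expanding in monomials we avoid having to estimate the ARCH$(\infty)$ coefficients, and the same computation bounds the variance from below. The remaining tools are classical and are credited where they are used.

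Section 4 checks our condition for the usual weights and gives counterexamples to the original formulation. Section 5 concludes, and the Appendix contains the proofs.

\section{GARCH models}

We keep the setting of \citet{vz}. The parameter
\[
\theta=(\theta_1,\dots,\theta_{p+q+1})^T=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)^T
\]
ranges over a set $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$, and its true value is $\theta_0$. Put
\[
\cA_\theta(z)=\sum_{i=1}^q\alpha_iz^i,\qquad \cB_\theta(z)=1-\sum_{j=1}^p\beta_jz^j .
\]
In terms of $\underline z_t=(X_t^2,\dots,X_{t-q+1}^2,h_t,\dots,h_{t-p+1})^T$, the model reads
\begin{equation}\label{vec}
\underline z_t=\underline b_t+A_t\underline z_{t-1}.
\end{equation}
Here the row for $h_t$ is (\ref{g2}), the row for $X_t^2$ is (\ref{g2}) multiplied by $\eta_t^2$, and the other rows shift the coordinates. The entries of $A_t$ and $\underline b_t$ are thus affine functions of $\eta_t^2$. The top Lyapunov exponent is
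\[
\lambda=\lim_{k\to\infty}\frac1k E\log\|A_k\cdots A_1\|,
\]
with $\lambda=-\infty$ if $p=q=0$. We observe $X_1,\dots,X_n$ from the strictly stationary solution, under the following assumptions.
\begin{itemize}
\item[\textbf{A1:}] $\Theta$ is compact and contains $\theta_0$.
\item[\textbf{A2:}] $\lambda<0$, and $\sum_j\beta_j<1$ throughout $\Theta$.
\item[\textbf{A3:}] $E\eta_t^2=1$, and $\eta_t^2$ is not a.s.\ constant.
\item[\textbf{A4:}] When $p>0$, the polynomials $\cA_{\theta_0}$ and $\cB_{\theta_0}$ are coprime, $\cA_{\theta_0}(1)\ne0$ and $\alpha_{0q}+\beta_{0p}\ne0$.
\item[\textbf{A5:}] $\theta_0$ is an interior point of $\Theta$. In particular its coordinates are positive.
\item[\textbf{A6:}] $\kappa_\eta=E\eta_t^4$ is finite.
\end{itemize}

The fitted variances and the terms of the negative quasi log-likelihood are, for $t\ge1$,
\[
\tilde\sigma_t^2(\theta)=\omega+\sum_{i=1}^q\alpha_iX_{t-i}^2+\sum_{j=1}^p\beta_j\tilde\sigma_{t-j}^2(\theta),
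\qquad
\tilde l_t(\theta)=\frac{X_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta).
\]
In this recursion $X_t^2$ and $\tilde\sigma_t^2$ are replaced by $X_1^2$ for $t\le0$. Any other fixed nonnegative functions of the process would do as well. The QMLE minimizes $\sum_{t=1}^n\tilde l_t$ over $\Theta$.

Let $L$ be the lag operator. The stationary counterparts of $\tilde\sigma_t^2$ and $\tilde l_t$ are
\begin{equation}\label{series}
\sigma_t^2(\theta)=\sum_{k=0}^\infty\Big(\sum_{j=1}^p\beta_jL^j\Big)^k\Big(\omega+\sum_{i=1}^q\alpha_iX_{t-i}^2\Big)
\end{equation}
and $l_t=X_t^2/\sigma_t^2+\log\sigma_t^2$. The limiting covariance matrix of the QMLE is
\[
\Sigma=(\kappa_\eta-1)J^{-1},\qquad
J=E\,\nabla^2l_t(\theta_0)=E\,\frac{\nabla\sigma_t^2(\theta_0)\,\nabla\sigma_t^2(\theta_0)^T}{\sigma_t^4(\theta_0)} .
\]
The proof will show that these objects are well defined.

\section{Bootstrap methods}

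\subsection{Weighted bootstrap}

Given an array of random weights $\tau_{nt}$ $(1\le t\le n)$, the bootstrap QMLE $\hat\theta_n^*$ is any measurable minimizer over $\Theta$ of
\[
I_n^*(\theta)=\frac1n\sum_{t=1}^n\tau_{nt}\,\tilde l_t(\theta).
\]
\citet{vz} make six assumptions on the weights.
\begin{itemize}
\item[\textbf{B1:}] The array is independent of $(X_t)$.
\item[\textbf{B2:}] $\tau_{nt}\ge0$ a.s.
\item[\textbf{B3:}] For $k=1,\dots,4$, the moment $E\tau_{nt}^k$ is finite and does not depend on $t$.
\item[\textbf{B4:}] $E\tau_{nt}\to1$ as $n\to\infty$.
\item[\textbf{B5:}] $E\tau_{nt}^2\to\gamma<\infty$.
\item[\textbf{B6:}] The correlation of $\tau_{ni}^2$ and $\tau_{nj}^2$ tends to $0$ for $i\ne j$.
\end{itemize}
Their Theorem 7 asserts (\ref{limit}) below under \textbf{A1--A6} and \textbf{B1--B6}. That statement is false, as Section 4 shows. We replace \textbf{B6} by
\begin{itemize}
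\item[\textbf{W:}] $\displaystyle \frac1n\sum_{t=1}^n\tau_{nt}\pto1,\qquad \frac1n\sum_{t=1}^n\tau_{nt}^2\pto\gamma,\qquad \frac1n\max_{t\le n}\tau_{nt}^2\pto0 .$
\end{itemize}
Conditions of this kind are familiar for randomly weighted sums of i.i.d.\ variables, as is the method of conditioning on the weights; see \citet{am}, \citet{cmn} and \citet{hd}. The last two papers also discuss necessity in that setting.

\begin{thm}\label{main}
If \textbf{A1--A6}, \textbf{B1--B5} and \textbf{W} hold, then
\begin{equation}\label{limit}
\sqrt n\,(\hat\theta_n^*-\theta_0)\dto N\big(0,\gamma(\kappa_\eta-1)J^{-1}\big).
\end{equation}
\end{thm}

The choice $\tau_{nt}=1$ gives the asymptotic normality of the ordinary QMLE.

\subsection{Necessity of the condition on the weights}

The change from \textbf{B6} to \textbf{W} excludes no array for which the original assertion is true.

\begin{thm}\label{nec}
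Let the weights satisfy \textbf{B1--B5}. If (\ref{limit}) holds in every model satisfying \textbf{A1--A6}, for every choice of the minimizer, then \textbf{W} holds.
\end{thm}

The proof uses only the Gaussian model with $p=q=0$. We do not claim that \textbf{W} is necessary for each model separately. Both theorems are proved in the Appendix, and the first does not depend on the second.

\section{Examples}

\textbf{The usual weights.} Assume \textbf{B3--B5} together with
\begin{equation}\label{suff}
\sup_nE\tau_{n1}^4<\infty,\qquad
\max_{i\ne j}\big|\operatorname{Cov}(\tau_{ni}^k,\tau_{nj}^k)\big|\to0\quad(k=1,2).
\end{equation}
Then Chebyshev's inequality gives the first two parts of \textbf{W}. The third follows from $P(\max_t\tau_{nt}^2>\delta n)\le E\tau_{n1}^4/(\delta^2n)$.

This covers the three schemes proposed by \citet{vz}. For i.i.d.\ $\mathrm{Exp}(1)$ weights $(\gamma=2)$ and i.i.d.\ $\Gamma(n,n)$ weights $(\gamma=1)$, condition (\ref{suff}) is clear. For multinomial weights $(\gamma=2)$, the joint factorial moment of order $(a,b)$ of two weights is $n(n-1)\cdots(n-a-b+1)/n^{a+b}\to1$. Their joint moments therefore tend to those of two independent Poisson$(1)$ variables, which gives (\ref{suff}).

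\step{A bounded exchangeable counterexample.}
Let $\chi_t$ be i.i.d.\ Bernoulli$(1/4)$ variables, and toss one fair coin, all independently of each other and of the process. Put
\[
\tau_{nt}=\tfrac43\ \text{ on heads},\qquad \tau_{nt}=\tfrac83\chi_t\ \text{ on tails}.
\]
Then $E\tau_{nt}=1$. Given the coin, the squared weights are independent, with mean $16/9$ on either outcome, so they are uncorrelated. Hence \textbf{B1--B6} hold with $\gamma=16/9$.

A common factor in the weights does not affect the estimator. We can therefore apply Theorem \ref{main} to the weights $1$ on heads and $4\chi_t$ on tails. In every model satisfying \textbf{A1--A6}, the limit law of $\sqrt n(\hat\theta_n^*-\theta_0)$ is then the mixture
\[
\tfrac12N(0,\Sigma)+\tfrac12N(0,4\Sigma),
\]
which is not normal. The reason is that \textbf{B6} does not control the average of the weights.

\step{An independent counterexample.}
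Let the weights in row $n$ be i.i.d., equal to $n+1$ with probability $n^{-2}$ and to $1$ otherwise. Then \textbf{B1--B6} hold with $\gamma=2$. All the weights in the row equal $1$ with probability at least $1-1/n$, so the limit is $N(0,\Sigma)$ instead of $N(0,2\Sigma)$.

\step{Strong consistency.}
The original proof passes through the almost sure convergence of $\hat\theta_n^*$ \citep[Theorem 6]{vz}. This can fail even when \textbf{B1--B6} and \textbf{W} all hold. Take i.i.d.\ $\mathrm{Exp}(1)$ weights and, independently for each $n$, replace row $n$ by zeros with probability $1/(n+1)$. Almost surely infinitely many rows vanish, and in those rows every point of $\Theta$ is a minimizer. We prove and use only consistency in probability.

\section{Conclusions}

The limit distribution of the weighted bootstrap QMLE follows from one small moment of the process, the positivity of the coefficients in (\ref{series}), and the martingale central limit theorem. No exchangeability or decorrelation of the weights is needed. Among the arrays satisfying \textbf{B1--B5}, those that satisfy \textbf{W} are exactly those for which the limit theorem holds in all the models.

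\section{Appendix}

We write $\cF_t=\sigma(\eta_t,\eta_{t-1},\dots)$. The letter $C$ stands for finite nonrandom constants, and sums over $t$ run from $1$ to $n$ unless stated otherwise. By Markov's inequality, nonnegative variables are $o_P(1)$ or $O_P(1)$ whenever their conditional expectations are.

We use the martingale central limit theorem in the following form \citep[Corollary 3.1]{hh}. Let $\zeta_{nt}$ $(1\le t\le n)$ be square integrable martingale differences for a filtration $(\cG_t)$. Suppose that, for a constant $v$ and all $\delta>0$,
\[
\sum_tE(\zeta_{nt}^2\mid\cG_{t-1})\pto v,\qquad
\sum_tE\big(\zeta_{nt}^2\mathbf 1_{\{|\zeta_{nt}|>\delta\}}\mid\cG_{t-1}\big)\pto0 .
\]
Then $\sum_t\zeta_{nt}\dto N(0,v)$.

\bigskip\noindent\textbf{Proof of Theorem \ref{main}.}

\step{(I.) A small moment.}
This step is standard \citep[Lemma 2.3]{bhk}. By \textbf{A2} there is a $k$ for which the integrable variable $\|A_k\cdots A_1\|$ has a logarithm with negative mean. Since $(x^s-1)/s\downarrow\log x$ as $s\downarrow0$, we can fix $s\in(0,1)$ with $E\|A_k\cdots A_1\|^s<1$. By independence, $E\|A_j\cdots A_1\|^s$ decays geometrically in $j$. Iterating (\ref{vec}), where the remainder tends to $0$ in probability, we get
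\[
\underline z_t=\sum_{j\ge0}A_t\cdots A_{t-j+1}\,\underline b_{t-j}.
\]
Thus $\underline z_t$ is a fixed function of $\eta_t,\eta_{t-1},\dots$, and $E\|\underline z_t\|^s<\infty$ because $(x+y)^s\le x^s+y^s$.

Choose $\rho\in(0,1)$ with $\sum_j\beta_j\le\rho^p$ on $\Theta$. The $k$th term of (\ref{series}) is at most $C\rho^k(1+X_{t-1}^2+\dots+X_{t-kp-q}^2)$. So the series a.s.\ converges uniformly on $\Theta$, its sum is continuous and $\cF_{t-1}$-measurable, and
\begin{equation}\label{small}
E\sup_\Theta\sigma_t^{2s}<\infty .
\end{equation}
Both $\sigma_t^2$ and $\tilde\sigma_t^2$ are at least $\underline\omega=\min_\Theta\omega>0$. Iterating (\ref{g2}) in the same way shows that $\sigma_t^2(\theta_0)=h_t$. In particular the innovations are functions of $(X_t)$, so they are independent of the weights. Put
\[
r_t(\theta)=\frac{\sigma_t^2(\theta)}{h_t},\qquad
g_t(\theta)=l_t(\theta)-l_t(\theta_0)=\eta_t^2\Big(\frac1{r_t(\theta)}-1\Big)+\log r_t(\theta).
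\]

\step{(II.) One bound for all derivatives.}
By (\ref{series}), $r_t$ is a power series in $\theta$ with nonnegative coefficients, and $r_t(\theta_0)=1$. It is therefore an average of monomials:
\[
r_t=\sum_\nu\pi_{t\nu}\,m_\nu,\qquad m_\nu(\theta)=\prod_i\Big(\frac{\theta_i}{\theta_{0i}}\Big)^{\nu_i},\qquad
\pi_{t\nu}\ge0,\quad\sum_\nu\pi_{t\nu}=1 .
\]
Write $|\nu|$ for the degree of $m_\nu$. Fix $c>1$ with $c\theta_0\in\Theta$, and let
\[
M_t=r_t(c\theta_0)=\sum_\nu\pi_{t\nu}\,c^{|\nu|}\ge1 .
\]
By (\ref{small}), $EM_t^s<\infty$. Let $\varepsilon=s/7$, and let $U\subset\Theta$ be an open ball around $\theta_0$ on which $c^{-\varepsilon/2}\le\theta_i/\theta_{0i}\le c^{\varepsilon/2}$ for all $i$. On $U$, the function $1/m_\nu$ and the partial derivatives of $m_\nu$ up to order three are bounded by $C(1+|\nu|)^3c^{\varepsilon|\nu|/2}\le Cc^{\varepsilon|\nu|}$. Jensen's inequality, for $x^\varepsilon$ and for $1/x$, gives
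\[
\sum_\nu\pi_{t\nu}\,c^{\varepsilon|\nu|}\le M_t^\varepsilon,\qquad
\frac1{r_t}\le\sum_\nu\frac{\pi_{t\nu}}{m_\nu}.
\]
Hence we may differentiate termwise, and \emph{$1/r_t$ and the partial derivatives of $r_t$ up to order three are bounded on $U$ by $CM_t^\varepsilon$.}

A partial derivative $\partial g_t$ of order one, two or three is a linear combination of products of at most seven such factors, each product multiplied by $1$ or $\eta_t^2$. (The longest is $r_t^{-4}$ times three first derivatives.) Since $\eta_t$ is independent of $M_t$,
\begin{equation}\label{env}
\sup_U|\partial g_t|\le G_t:=C(1+\eta_t^2)M_t^s,\qquad EG_t<\infty .
\end{equation}
Also $D_t=\nabla r_t(\theta_0)$ and $\nabla^2r_t(\theta_0)$ are square integrable and $\cF_{t-1}$-measurable, and
\[
\nabla g_t(\theta_0)=(1-\eta_t^2)D_t,\qquad
\nabla^2g_t(\theta_0)=(1-\eta_t^2)\nabla^2r_t(\theta_0)+(2\eta_t^2-1)D_tD_t^T .
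\]
So $E\nabla^2g_t(\theta_0)=ED_tD_t^T=J$.

\step{(III.) $J$ is positive definite, and $Eg_t(\theta)>0$ for $\theta\ne\theta_0$.}
Let $y_t=(1,\underline z_{t-1}^T)^T$. From (\ref{series}) and (\ref{g2}), and then by differentiation at $\theta_0$,
\[
\cB_\theta(L)\big(\sigma_t^2(\theta)-h_t\big)=(\theta-\theta_0)^Ty_t,\qquad
\cB_{\theta_0}(L)(h_tD_t)=y_t .
\]
Suppose that $v^TD_t=0$ a.s., or that $r_t(\theta)=1$ a.s.\ and $v=\theta-\theta_0$. By stationarity this holds for all $t$, so in both cases $v^Ty_t=0$ a.s. We show that $v=0$ by the usual coprimality argument \citep{bhk,fz04}.

Write $v^Ty_t=v_1+a(L)X_t^2+b(L)h_t$, where $a(0)=b(0)=0$ and $\deg b\le p$. Applying $\cB_{\theta_0}(L)$ and using (\ref{g2}), we see that $(a\cB_{\theta_0}+b\cA_{\theta_0})(L)X_t^2$ is constant. If this polynomial were nonzero, with lowest term of degree $k$, then $\eta_{t-k}^2=X_{t-k}^2/h_{t-k}$ would be $\cF_{t-k-1}$-measurable, contrary to \textbf{A3}. So $a\cB_{\theta_0}=-b\cA_{\theta_0}$, and $\cB_{\theta_0}$ divides $b$ by \textbf{A4}. By \textbf{A5} the degree of $\cB_{\theta_0}$ is $p$, so $b=b(0)\cB_{\theta_0}=0$. Then $a=0$ and $v=0$.

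It follows that $J$ is positive definite. For $\theta\ne\theta_0$, the variable $r_t(\theta)$ is not a.s.\ $1$. It is independent of $\eta_t$, and its logarithm is integrable by (\ref{small}). As $1/r-1+\log r>0$ for $r\ne1$,
\[
Eg_t(\theta)=E\Big(\frac1{r_t(\theta)}-1+\log r_t(\theta)\Big)\in(0,\infty].
\]

\step{(IV.) The initial values.}
For $t>q$, the difference $\Delta_t=\tilde\sigma_t^2-\sigma_t^2$ satisfies $\Delta_t=\sum_j\beta_j\Delta_{t-j}$. By induction, $\sup_\Theta|\Delta_t|\le K\rho^t$ with an a.s.\ finite random $K$. The continuous functions $e_t=\tilde l_t-l_t$ are then bounded on $\Theta$ by $CK\rho^t(1+X_t^2)$. These bounds are a.s.\ summable, since $E|X_t|^{2s}<\infty$. By dominated convergence,
\[
\psi(\delta)=\sum_{t=1}^\infty\ \sup_{\theta\in\Theta,\ \|\theta-\theta_0\|\le\delta}|e_t(\theta)-e_t(\theta_0)|
\]
is a.s.\ finite and tends to $0$ as $\delta\to0$. Define $Q_n$ and $R_n$ by
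\[
Q_n(\theta)=n\big(I_n^*(\theta)-I_n^*(\theta_0)\big)=\sum_t\tau_{nt}\,g_t(\theta)+R_n(\theta).
\]
By \textbf{B1--B4}, the conditional expectation of $\sup_{\|\theta-\theta_0\|\le\delta}|R_n(\theta)|$ given the process is at most $C\psi(\delta)$, for all $n$. Consequently
\begin{equation}\label{init}
\sup_\Theta|R_n|=O_P(1),\qquad\text{and}\qquad R_n(\theta_n)\pto0\ \text{ whenever }\ \theta_n\pto\theta_0 .
\end{equation}

\step{(V.) Weighted sums.}
For every integrable sequence $Y_t=f(\eta_t,\eta_{t-1},\dots)$,
\begin{equation}\label{lln}
\frac1n\sum_t\tau_{nt}Y_t\pto EY_1,\qquad \frac1n\sum_t\tau_{nt}^2Y_t\pto\gamma EY_1 .
\end{equation}
This is a mean ergodic theorem in the manner of \citet{bh}. To prove it, let $w_{nt}$ be $\tau_{nt}/n$ or $\tau_{nt}^2/n$. By \textbf{W} we may assume $EY_1=0$, and we have $\sum_tw_{nt}^2\pto0$. Given $\delta>0$, choose a bounded centred $Y_t'=f_\delta(\eta_t,\dots,\eta_{t-k})$ with $E|Y_t-Y_t'|<\delta$. Its terms are independent when more than $k$ apart. So, conditionally on the array $\tau$ of weights,
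\[
E\Big(\Big|\sum_tw_{nt}Y_t\Big|\ \Big|\ \tau\Big)\le\delta\sum_tw_{nt}+\|Y_1'\|_\infty\Big((2k+1)\sum_tw_{nt}^2\Big)^{1/2}.
\]
The right side tends in probability to $\delta$ or $\gamma\delta$, and (\ref{lln}) follows.

Next we show that
\begin{equation}\label{clt}
S_n:=\frac1{\sqrt n}\sum_t\tau_{nt}\nabla g_t(\theta_0)\dto N\big(0,\gamma(\kappa_\eta-1)J\big).
\end{equation}
Fix a vector $v$ and put $\xi_t=(1-\eta_t^2)v^TD_t$. The variables $\tau_{nt}\xi_t/\sqrt n$ are square integrable martingale differences for $\cG_t=\sigma(\tau)\vee\cF_t$. By (\ref{lln}), their conditional variances add up to
\[
\frac{\kappa_\eta-1}n\sum_t\tau_{nt}^2(v^TD_t)^2\pto\gamma(\kappa_\eta-1)\,v^TJv .
\]
Let $\phi(x)=E\xi_1^2\mathbf 1_{\{|\xi_1|>x\}}$. Given $\tau$, the Lindeberg sum has expectation at most
\[
\phi\Big(\frac{\delta\sqrt n}{\max_t\tau_{nt}}\Big)\cdot\frac1n\sum_t\tau_{nt}^2,
\]
which is $o_P(1)$ by \textbf{W}. The martingale central limit theorem and the Cram\'er--Wold device give (\ref{clt}).

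\step{(VI.) Consistency.}
We use the argument of \citet{wald}. Fix $\theta\ne\theta_0$, and let $V_k=\{\theta'\in\Theta:\|\theta'-\theta\|<1/k\}$. The variables $Y_{tk}=\min(k,\inf_{V_k}g_t)$ are integrable, because $g_t\ge-\eta_t^2+\log(\underline\omega/h_t)$. They increase to $g_t(\theta)$ as $k\to\infty$, so $EY_{1k}>0$ for some $k$ by (III.). By (\ref{init}) and (\ref{lln}),
\[
\inf_{V_k}\frac{Q_n}n\ge\frac1n\sum_t\tau_{nt}Y_{tk}-\frac1n\sup_\Theta|R_n|\pto EY_{1k}>0 .
\]
Finitely many such sets cover the part of $\Theta$ outside any given open ball around $\theta_0$. Since $Q_n(\hat\theta_n^*)\le0$, we obtain $\hat\theta_n^*\pto\theta_0$.

\step{(VII.) The limit distribution.}
We compare two values of $Q_n$, as in \citet[Chapter VII]{pol}. Let $\theta_n=\theta_0+u_n/\sqrt n$ be random points with $\theta_n\pto\theta_0$. With probability tending to one they lie in $U$, and then Taylor's formula for the $g_t$ gives
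\[
Q_n(\theta_n)=S_n^Tu_n+\tfrac12u_n^TJu_n+o_P(1)\,(1+\|u_n\|^2).
\]
Indeed, $n^{-1}\sum_t\tau_{nt}\nabla^2g_t(\theta_0)\pto J$ and $n^{-1}\sum_t\tau_{nt}G_t=O_P(1)$ by (\ref{lln}). By (\ref{env}), the cubic remainder is at most the latter average times $C\|u_n\|^2\|\theta_n-\theta_0\|$. Finally $R_n(\theta_n)=o_P(1)$ by (\ref{init}).

Apply this expansion to $\hat u_n=\sqrt n(\hat\theta_n^*-\theta_0)$ and to $\bar u_n=-J^{-1}S_n=O_P(1)$, and subtract. Since $\hat\theta_n^*$ minimizes $Q_n$,
\[
\tfrac12(\hat u_n-\bar u_n)^TJ(\hat u_n-\bar u_n)\le o_P(1)\,\big(1+\|\hat u_n-\bar u_n\|^2\big).
\]
As $J$ is positive definite, $\hat u_n=-J^{-1}S_n+o_P(1)$. Now (\ref{limit}) follows from (\ref{clt}). \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem \ref{nec}.}

\step{(I.) Reduction to a weighted mean.}
Take $p=q=0$, $\omega_0=1$, $\Theta=[1/2,2]$ and standard normal innovations, so that $\Sigma=2$. Let $\bar\tau_n=n^{-1}\sum_t\tau_{nt}$. If $\bar\tau_n>0$, then $\hat\theta_n^*$ is the point of $\Theta$ nearest to $\sum_t\tau_{nt}\eta_t^2/(n\bar\tau_n)$, and we put $a_{nt}=\tau_{nt}/(\sqrt n\,\bar\tau_n)$. If $\bar\tau_n=0$, we choose $\hat\theta_n^*=2$ and put $a_{nt}=0$. By (\ref{limit}), $\hat\theta_n^*$ is an interior point with probability tending to one, and hence
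\[
T_n:=\sum_ta_{nt}(\eta_t^2-1)\dto N(0,2\gamma).
\]

\step{(II.) The normalized weights.}
Let $H_{nk}=\sum_ta_{nt}^k$, so that $0\le H_{nk}\le H_{n2}^{k/2}$ for $k\ge2$. The cumulants of $\eta_t^2$ of orders $2,3,4$ are $2,8,48$. Given $\tau$, the second, third and fourth moments of $T_n$ are therefore
\[
2H_{n2},\qquad 8H_{n3},\qquad 12H_{n2}^2+48H_{n4},
\]
and the sixth is at most $CH_{n2}^3$. The Paley--Zygmund inequality gives $P(T_n^2\ge H_{n2}\mid\tau)\ge1/60$, so $H_{n2}$ is tight.

Let $(T,H_2,H_3,H_4)$ be any subsequential limit in law of $(T_n,H_{n2},H_{n3},H_{n4})$. Multiply the three moment identities by a continuous, compactly supported function of $(H_{n2},H_{n3},H_{n4})$ and take expectations. The sixth moment bound allows us to pass to the limit. Letting the function increase to $1$, we get
\[
2\gamma=2EH_2,\qquad 0=8EH_3,\qquad 12\gamma^2=12EH_2^2+48EH_4 .
\]
So $H_3=0$, then $H_4\le H_3^{4/3}=0$, and then $H_2=\gamma$ a.s. This shows that $H_{n2}\pto\gamma$ and $\max_ta_{nt}\pto0$.

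\step{(III.) The average weight.}
Since $E\bar\tau_n^2\le E\tau_{n1}^2\le C$, the sequence $\bar\tau_n$ is uniformly integrable. By \textbf{B4}, each of its subsequential limits in law $\bar\tau$ has mean $1$. Fatou's lemma and \textbf{B5}, applied to
\[
\frac1n\sum_t\tau_{nt}^2=\bar\tau_n^2H_{n2},
\]
give $\gamma E\bar\tau^2\le\gamma$. As $\gamma\ge1$, this forces $\bar\tau=1$ a.s. Hence $\bar\tau_n\pto1$, and the other two parts of \textbf{W} follow from (II.). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Arenal-Guti\'errez and Matr\'an(1996)]{am}
E.~Arenal-Guti\'errez and C.~Matr\'an. A zero-one law approach to the central limit theorem for the weighted bootstrap mean. \emph{Annals of Probability}, 24:532--540, 1996.

\bibitem[Berkes et~al.(2003)]{bhk}
I.~Berkes, L.~Horv\'ath and P.~Kokoszka. GARCH processes: structure and estimation. \emph{Bernoulli}, 9:201--227, 2003.

\bibitem[Blum and Hanson(1960)]{bh}
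J.~R. Blum and D.~L. Hanson. On the mean ergodic theorem for subsequences. \emph{Bulletin of the American Mathematical Society}, 66:308--311, 1960.

\bibitem[Cs\"org\H{o} et~al.(2012)]{cmn}
M.~Cs\"org\H{o}, Y.~Martsynyuk and M.~Nasari. Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089, 2012.

\bibitem[Francq and Zako\"{\i}an(2004)]{fz04}
C.~Francq and J.-M. Zako\"{\i}an. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10:605--637, 2004.

\bibitem[Francq and Zako\"{\i}an(2010)]{fz10}
C.~Francq and J.-M. Zako\"{\i}an. \emph{GARCH Models: Structure, Statistical Inference and Financial Applications}. Wiley, 2010.

\bibitem[Hall and Heyde(1980)]{hh}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Hu and Dong(2025)]{hd}
Z.~Hu and L.~Dong. A central limit theorem for unbalanced step-reinforced random walks. arXiv:2510.10898, 2025.

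\bibitem[Mukherjee(2020)]{muk}
K.~Mukherjee. Bootstrapping M-estimators in generalized autoregressive conditional heteroscedastic models. \emph{Biometrika}, 107:753--760, 2020.

\bibitem[Pollard(1984)]{pol}
D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Robinson and Zaffaroni(2006)]{rz}
P.~M. Robinson and P.~Zaffaroni. Pseudo-maximum likelihood estimation of ARCH$(\infty)$ models. \emph{Annals of Statistics}, 34:1049--1074, 2006.

\bibitem[Straumann and Mikosch(2006)]{sm}
D.~Straumann and T.~Mikosch. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Annals of Statistics}, 34:2449--2495, 2006.

\bibitem[Varga and Zempl\'eni(2012)]{vz}
L.~Varga and A.~Zempl\'eni. Weighted bootstrap in GARCH models. arXiv:1209.1302, 2012.

\bibitem[Wald(1949)]{wald}
A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

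\end{thebibliography}

\end{document}
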